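# Short Proofs for the *st*-Jump and Related Inequalities in Two Node-Disjoint 3-Hop Network Design

Claude

*Autonomous unpublished manuscript*

Given an edge-weighted graph and a set of demands, the two node-disjoint 3-hop network design problem asks for a cheapest subgraph joining the ends of each demand by two node-disjoint paths with at most three edges. Diarrassouba, Kutucu and Mahjoub introduced the *st*-jump inequalities for this problem. We prove their validity, for any demand set, from one observation: only three admissible paths have weight less than two, and these paths meet pairwise. For a complete graph and a single demand, the same observation determines exactly when these inequalities define facets, which corrects the published conditions. For complete graphs, we also give short facet proofs for the node-cut inequalities (one demand, at least two nodes on each side) and for the rooted partition inequalities (rooted demands, $p\ge4$ singleton classes with $3\nmid p$, and explicit exceptions).

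**Keywords:** network design; hop constraint; node-disjoint paths; jump inequality; facet

## 1. INTRODUCTION

Let $G=(N,E)$ be an undirected graph and $D$ a set of pairs of distinct nodes, called *demands*. An edge set $F\subseteq E$ is a *solution* if, for each $(s,t)\in D$, it contains two $st$-paths with at most three edges that share no node other than $s$ and $t$. Finding a cheapest solution is the case $L=3$ of the *Two Node-Disjoint Hop-Constrained Survivable Network Design Problem* (TNHNDP). The convex hull of the incidence vectors of the solutions is written TNHNDP$(G,3)$.

Dahl [2] derived inequalities for hop-constrained paths from the fact that a path with few edges must skip a class of a long ordered partition. Dahl and Gouveia [3] refined them by weighting the skips. For edge-disjoint paths, Huygens et al. [7] introduced the rooted partition inequalities, and Bendali et al. [1] described the polytope for one demand and three hops. Diarrassouba, Kutucu and Mahjoub [5] studied the node-disjoint polytope, and Diarrassouba et al. [6] extended that study to $k$ paths.

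The one class of inequalities that originates with the authors of [5] is that of the *st*-jump inequalities. We therefore take their validity, Theorem 6 of [5], as the main theorem of that paper. It is proved there by adding four path-cut inequalities, three node-cut inequalities and three weighted families of nonnegativity constraints, then dividing by five and rounding. We prove it in full (Theorem 3) by listing three paths, with no auxiliary inequality and no rounding. Following a path through the classes is the idea of [2, 3]. What we add is that the lightest paths meet pairwise.

We also give direct proofs for three facet theorems of [5], two of which need correction.

- **Node-cut inequalities** ([5, Theorem 12], one demand). Theorem 5 proves the same statement without the facet theorem of [1] on which the original proof rests.
- ***st*-jump inequalities** ([5, Theorem 15], with proof deferred to the report [4]). The printed statement is false, even for one demand. Theorem 7 gives the exact condition for one demand and, when the condition fails, a stronger inequality that does define a facet.
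- **Rooted partition inequalities** ([5, Theorem 20]). The printed statement has exceptions when the root class has two or three nodes. Theorem 9 determines them for rooted demands, and replaces the two cases of the original proof by one exchange.

These comparisons refer to the proofs printed in [5]. We know of no simpler ones, but have not been able to examine the full texts of [4] and [6]. No result of [1–7] is assumed below.

Validity is treated in Section 2 and facets in Section 3. Section 4 closes the paper. We first fix some notation.

A path is *short* if it has at most three edges. Paths and cycles are identified with their edge sets. For disjoint node sets $X$ and $Y$, $[X,Y]$ is the set of edges between them and $E(X)$ is the set of edges inside $X$. For $c\in\mathbb R^E$, put $c(F)=\sum_{e\in F}c(e)$. As in the facial study of [5], $G$ is complete and simple with $|N|\ge4$. The proofs of Section 2 need neither completeness nor simplicity.

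## 2. VALID INEQUALITIES OF TNHNDP$(G,3)$

### 2.1. *Rooted Partition Inequalities*

Let $T$ be a set of $p$ nodes with $(s,v)\in D$ for all $v\in T$, and let $V_0=N\setminus T$. The partition of $N$ into $V_0$ and the singletons of $T$ gives the *rooted partition inequality*

$$x(E\setminus E(V_0))\ \ge\ p+\lceil p/3\rceil. \tag{2.1}$$

Its validity is due to Huygens et al. [7]. We include a proof, by the familiar device of charging nodes to non-tree edges, because a strict form of the bound will identify the exceptions in Theorem 9. This subsection is used only for that theorem.

**Lemma 1.** *Let $H$ be a connected multigraph on $n$ nodes, $s$ a node, and $T$ a set of other nodes, each joined to $s$ by two edge-disjoint short paths. Then $H$ has at least $n-1+|T|/3$ edges. The bound is strict if some $u\in T$ is not adjacent to $s$, but $u$ and $s$ have a common neighbor outside $T$.*

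**Proof.** Take a shortest-path tree rooted at $s$, and let $d$ denote depth. Each $v\in T$ has a short path to $s$ avoiding the tree edge from $v$ to its parent. This path descends in the tree to a node $y$, possibly $v$ itself, and then takes a non-tree edge $yz$. Hence

$$d(y)-d(v)+1+d(z)\le3.$$

Charge $v$ to the end $y$ of this edge.

Fix a non-tree edge $yz$, and let $n_y$ and $n_z$ count the charges at its ends. The nodes charged at $y$ lie on the tree path from $y$ to $s$ and differ from $s$, so $n_y\le d(y)$. They lie at most $2-d(z)$ steps above $y$, so $n_y\le3-d(z)$ whenever $n_y>0$. The same bounds hold with $y$ and $z$ exchanged. Thus $n_y+n_z\le3$, and there are at least $|T|/3$ non-tree edges.

For the last assertion, choose the tree so that the parent of $u$ is outside $T$, and let $u$ be charged to the end $y$ of $yz$. Then $n_y\le d(y)-1$, so $n_y+n_z\le2$ if $n_z>0$. If $n_z=0$, then $n_y\le3-d(z)\le2$, because $d(y)\ge2$ forces $z\ne s$. This edge therefore receives at most two charges. ∎

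**Corollary 2** ([7])**.** *Inequality (2.1) is valid for TNHNDP$(G,3)$.*

**Proof.** In a solution, contract $V_0$ into $s$, delete loops, and apply Lemma 1. ∎

### 2.2. *The st-Jump Inequalities*

Let $(s,t)\in D$, and let $(V_0,\dots,V_4)$ be a partition of $N$ with $s\in V_0$ and $t\in V_4$. The nodes of $V_i$ have *level* $i$. Choose $u_i\in V_i$ for $i=1,2,3$. For an edge $e$ whose ends have levels differing by $k$, define its *weight*

$$a(e)=\begin{cases}
0&\text{if } k=0 \text{ or } e\in[V_0,u_1]\cup[V_1,u_2]\cup[u_2,V_3]\cup[u_3,V_4],\\
2&\text{if } k\ge3,\\
1&\text{otherwise.}
\end{cases}$$

The *st-jump inequality*, numbered (3.13) in [5], is

$$ax\ge3. \tag{2.2}$$

**Theorem 3.** *For every demand set containing $(s,t)$, inequality (2.2) is valid for TNHNDP$(G,3)$.*

**Proof.** Consider a short $st$-path of weight at most 1. None of its edges changes the level by more than two, and at most one changes it by two. Since the path climbs four levels, its steps are $+1,+1,+2$ in some order, and both steps $+1$ have weight zero. It is therefore one of

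$$P_{12}=(s,u_1,u_2,t),\qquad P_{13}=(s,u_1,u_3,t),\qquad P_{23}=(s,u_2,u_3,t). \tag{2.3}$$

Each of these paths has weight 1, and any two share an internal node. Hence two node-disjoint short $st$-paths have total weight at least $1+2=3$. As $a\ge0$, every solution has weight at least 3. ∎

## 3. FACETS OF THE TNHNDP POLYTOPE

Any two nodes on a cycle of length at most four are joined by two node-disjoint short paths. Moreover, if one edge is deleted from a complete graph on at least four nodes, any two nodes still lie on a 4-cycle. So $E$ and all the sets $E\setminus\{e\}$ are solutions, and TNHNDP$(G,3)$ has dimension $|E|$.

We use the standard indirect method (see [8]) in the following form. Given a valid inequality $cx\ge\gamma$, call a solution $F$ *tight* if $c(F)=\gamma$. Call $b\in\mathbb R^E$ an *annihilator* if $b(F)=0$ for every tight $F$.

**Lemma 4.** *Let $cx\ge\gamma$ be valid, with $\gamma>0$.*

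1. *If $0$ is the only annihilator, the inequality defines a facet.*
2. *If $c(e)=0$ and some tight solution avoids $e$, then $b(e)=0$ for every annihilator $b$.*
3. *If $c$ has at least two nonzero entries, and some edge lies in all tight solutions or in none, the inequality does not define a facet.*

**Proof.** In 1, the incidence vectors of the tight solutions span $\mathbb R^E$, so $|E|$ of them are linearly independent. In 2, if $F$ is tight and avoids $e$, then $F\cup\{e\}$ is also tight. In 3, the face lies in two distinct hyperplanes. ∎

We begin with the node-cut inequalities.

**Theorem 5.** *Let $D=\{(s,t)\}$ and $z\in N\setminus\{s,t\}$. Let $(W,\overline W)$ be a partition of $N\setminus\{z\}$ with $s\in W$, $t\in\overline W$ and $|W|,|\overline W|\ge2$. Then $x([W,\overline W])\ge1$ defines a facet of TNHNDP$(G,3)$.*

**Proof.** The inequality is valid because one of two node-disjoint $st$-paths avoids $z$. Let $b$ be an annihilator. For $v\in W\setminus\{s\}$ and $w\in\overline W\setminus\{t\}$, the tight solutions $\{st\}\cup(s,v,z,t)$ and $\{st\}\cup(s,z,w,t)$ share only the edge $st$. By Lemma 4(2), $b$ vanishes outside $[W,\overline W]$.

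Now take any $v\in W$ and $w\in\overline W$. The union of $(s,z,t)$ and $(s,v,w,t)$, with repeated nodes suppressed, is tight. Hence $b(vw)=0$, and so $b=0$. ∎

We turn to the *st*-jump inequalities, with the notation of Section 2.2. Put $U=\{u_1,u_2,u_3\}$, $u_0=s$, $u_4=t$ and $V_i'=V_i\setminus\{u_i\}$. Let

$$B=\bigcup_{i\in\{1,3\}}\ \bigcup_{j\ne i}\,[V_i',V_j'].$$

Both $a$ and $B$ are unchanged when the levels are reversed and $s$ is exchanged with $t$. This is the symmetry used below. An edge is *inner* if it meets neither $s$ nor $t$. A short $st$-path has at most one inner edge.

**Lemma 6.** *Let $e\ne u_1u_3$ be an inner edge of positive weight. The least weight of a short $st$-path through $e$ is 3 if $e\in B$, and 2 otherwise. All edges of $B$ are inner and have positive weight.*

**Proof.** The edges at $s$ and $t$ have the following weights.

| $v$ in | $V_0'\cup\{u_1\}$ | $V_2$ | $V_4'\cup\{u_3\}$ | $V_1'$ | $V_3'$ |
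|---|---|---|---|---|---|
| $a(sv)$ | 0 | 1 | 2 | 1 | 2 |
| $a(vt)$ | 2 | 1 | 0 | 2 | 1 |

Let $vw\in B$. By symmetry, assume $v\in V_1'$ and $w\in V_j'$. For $j=0,2,3,4$, the pair $(a(vw),a(wt))$ is $(1,2),(1,1),(1,1),(2,0)$, respectively. So $a(vw)>0$, the path $(s,v,w,t)$ has weight 3, and $(s,w,v,t)$ has weight at least $a(wv)+a(vt)\ge3$.

Now let $e=vw\notin B$. It lies on none of the paths (2.3), so it suffices to find a path of weight 2 through it. If $v\in V_1'$, then $w=u_3$, and $(s,v,u_3,t)$ is such a path. An end in $V_3'$ is handled symmetrically. Otherwise both ends belong to the first three sets of the table, and they are not both in $U$. For such edges, the definition of $a$ gives $a(vw)=|a(sv)-a(sw)|$. Naming the ends so that $a(sv)\le a(sw)$, the path $(s,v,w,t)$ has weight $a(sw)+a(wt)=2$. ∎

**Theorem 7.** *The inequality*

$$ax-x(B)\ge3 \tag{3.4}$$

*is valid for every demand set containing $(s,t)$. If $D=\{(s,t)\}$, it defines a facet of TNHNDP$(G,3)$. In that case, the $st$-jump inequality (2.2) defines a facet if and only if $B=\emptyset$, that is, if and only if*

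1. *$|V_1|=|V_3|=1$, or*
2. *at most one of $V_0,\dots,V_4$ has more than one node.*

**Proof.** Write (3.4) as $cx\ge3$. By Lemma 6, $c\ge0$, and every short $st$-path other than those in (2.3) still has $c$-weight at least 2. The paths (2.3) avoid $B$, so validity follows as in Theorem 3.

Let $D=\{(s,t)\}$ and let $b$ be an annihilator. The tight solutions $\{st\}\cup P_{12}$ and $\{st\}\cup P_{23}$ share only $st$. By Lemma 4(2), $b$ vanishes wherever $c$ does.

Call a short $st$-path $Q$ *good* if $c(Q)=2$ and $Q$ has at most one node in $U$. A good path is node-disjoint from some $P_{ij}$, and then $b(Q)=-b(P_{ij})$. Taking $Q=(s,t)$ shows that the three numbers

$$b(P_{12})=b(u_2t),\qquad b(P_{13})=b(u_1u_3),\qquad b(P_{23})=b(su_2)$$

all equal $\rho=-b(st)$. Taking $Q=(s,u_2,t)$ gives $2\rho=-\rho$. Thus $\rho=0$, and $b(Q)=0$ for every good $Q$.

Each remaining edge $sv$ begins a good path on whose other edges $b$ is known to vanish:

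$$(s,v,u_2,t)\ \text{ for } v\in V_1'\cup V_2',\qquad (s,v,u_3,t)\ \text{ for } v\in V_3',\qquad (s,v,t)\ \text{ for } v\in V_4'\cup\{u_3\}.$$

So $b$ vanishes on all edges at $s$ and, by symmetry, on all edges at $t$. Any edge still untreated is inner, has positive $c$-weight, and has at most one end in $U$. By Lemma 6, it is the middle edge of a good path. Hence $b=0$, and (3.4) defines a facet.

If $B=\emptyset$, then (2.2) and (3.4) coincide. If $B\ne\emptyset$, then (3.4) shows that every solution tight for (2.2) avoids $B$, and Lemma 4(3) applies. ∎

**Remark 8.** Theorem 15 of [5] asserts that (2.2) defines a facet when $|V_1|=|V_3|=1$, when $|V_1|=|V_2|=|V_4|=1$, and when $|V_0|=|V_2|=|V_3|=1$. For one demand, Theorem 7 confirms the first assertion. It shows that the second fails exactly when $|V_0|,|V_3|\ge2$, and the third exactly when $|V_1|,|V_4|\ge2$. Counterexamples thus exist on seven nodes.

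Some restriction on $D$ is also necessary. Let all five classes be singletons, and let $D=\{(s,t),(s,u_1)\}$. A tight solution avoiding $su_1$ would consist of $P_{23}$, the edge $st$, and edges of weight zero. Its only possible edge at $u_1$ would be $u_1u_2$, too few for the demand $(s,u_1)$. So every tight solution contains $su_1$, and (2.2) does not define a facet, although all three conditions of [5] hold.

Our last result concerns inequality (2.1), with $T$ and $V_0$ as in Section 2.1. The use of 4-cycles through $s$ with a path attached comes from [5]. Starting that path at a neighbor of $s$, instead of at $s$, allows one exchange to compare all the coefficients of the multicut, for both residues of $p$.

**Theorem 9.** *Let $p=3q+r$ with $q\ge1$ and $r\in\{1,2\}$. Let $D_0=D\setminus\{(s,v):v\in T\}$, and assume that every demand of $D_0$ has both ends in $V_0$. Then (2.1) defines a facet of TNHNDP$(G,3)$ if*

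$$D_0=\emptyset\quad\text{or}\quad |V_0|\ge r+2. \tag{3.5}$$

*If all demands have source $s$, then (3.5) is also necessary.*

**Proof.** The right-hand side of (2.1) is $\alpha=4q+r+1$.

*Sufficiency.* Let $b$ be an annihilator, and let $y,z\in T$ be distinct. Choose an $r$-element set $R\subseteq T\setminus\{y\}$ containing $z$. Split $T\setminus R$ into triples, and join each triple to $s$ in a 4-cycle, so that $y$ is adjacent to $s$. Let $C$ be the union of these cycles, and $y'$ the other neighbor of $s$ on the cycle of $y$. Let $S$ be a path with $r$ edges that starts at $y'$, visits $R$ and ends at $z$. For $w\in V_0\cup\{y\}$, put

$$F_w=E(V_0)\cup C\cup S\cup\{zw\}.$$

The cycles of $C$ serve the demands ending in $T\setminus R$. The set $E(V_0)$ serves $D_0$, since $|V_0|\ge3$ if $D_0\ne\emptyset$. The nodes of $R$ lie on the cycle $(s,y',\dots,z,w,s)$, whose last step is omitted if $w=s$. Either this cycle has length at most four, or it has length five and the nodes of $R$ are not adjacent to $s$ on it. In both cases it serves the demands ending in $R$. Thus $F_w$ is a solution, and it has exactly $\alpha$ edges outside $E(V_0)$.

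Comparing $F_w$ with $F_y$ gives $b(zw)=b(zy)$ for all $w\in V_0$. As $y$ and $z$ were arbitrary, we have in particular $b(zs)=b(zy)=b(ys)$. Hence $b$ takes a single value $\rho$ outside $E(V_0)$.

Let $e\in E(V_0)$. If $D_0=\emptyset$ or $|V_0|\ge4$, then $F_s\setminus\{e\}$ is a tight solution. Otherwise $|V_0|=3$ and $r=1$, and we obtain a tight solution by adding to $C$ a 4-cycle on $V_0\cup\{z\}$ that avoids $e$. By Lemma 4(2), $b(e)=0$. Finally, $0=b(F_s)=\alpha\rho$, so $b=0$.

*Necessity.* Suppose that $(s,u)\in D_0$ and $|V_0|\le r+1$. By Lemma 4(3), it suffices to show that no tight solution $F$ avoids $su$. Suppose that one does, and apply Lemma 1 with the node set $T\cup\{u\}$.

If $V_0=\{s,u\}$, we get $\alpha=|F|\ge p+1+\lceil(p+1)/3\rceil>\alpha$, a contradiction. If $V_0=\{s,u,v\}$, then $r=2$, and $F\cup\{sv,vu\}$ is a connected graph with $3q+5$ nodes and $4q+5$ edges. The strict form of Lemma 1 requires more than $(3q+4)+(q+1)=4q+5$ edges, again a contradiction. ∎

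Theorem 20 of [5] states the facet property with no condition on $D$ or $V_0$. By the necessity part, it fails, for example, when $p=4$ and $V_0$ consists of $s$ and a fifth destination of $s$. For rooted demands the assumption on $D_0$ holds automatically, so Theorem 9 covers every rooted instance in which that statement is true.

## 4. CONCLUSION

The validity of the *st*-jump inequalities comes down to three paths that meet pairwise. For one demand in a complete graph, these paths also supply the tight solutions needed to decide which of the inequalities define facets, and to strengthen the others to facets. Similarly small families of solutions handle the node-cut and rooted partition inequalities under the hypotheses of Theorems 5 and 9.

We have not classified these facets for arbitrary demand sets. Remark 8 and Theorem 9 show that such a classification must depend on the position of the demands as well as on the sizes of the classes.
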